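\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{them}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rk}{Remark}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PM}{\mathcal{P}}
\newcommand{\EU}{\mathcal{E}}
\newcommand{\RD}{\mathcal{R}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\bf\Large The largest timing premium under recursive Epstein-Zin preferences with bounded utilities}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}
We ask how much an agent with Epstein-Zin preferences can gain from early resolution of uncertainty, if all we know is that the per-period utilities lie in an interval $[m,M]\subset(0,\infty)$. Let $\gamma$ be the risk aversion and $1/\rho$ the elasticity of intertemporal substitution. For $\gamma>\rho$, the supremum of the timing premium over all such processes and all discount factors $\beta$ equals $1-K$, where $K$ is the ratio of the power means of orders $1-\gamma$ and $1-\rho$ of the log-uniform distribution on $[m,M]$. For $\rho=1$ we also find the exact maximum at every $\beta$. The main step is valid for all $\gamma,\rho>0$. It shows that the recursive utility lies between the expected utility and an explicit rank-dependent utility of the realised lifetime utility, and that every value in between occurs after a perturbation of order $1-\beta$ of the distribution. As an application we obtain a sharp performance guarantee for the maximiser in the Bellman equation under the non-recursive risk-sensitive criterion. We also give extensions to some unbounded utilities.

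\section{Introduction}

Let $(u_n)$ be a random sequence of positive per-period utilities, measured in units of consumption. An agent with the preferences of \cite{ez} evaluates it by the recursion
$$V_n=\left[(1-\beta)u_n^{1-\rho}+\beta\left(\E_nV_{n+1}^{1-\gamma}\right)^{\frac{1-\rho}{1-\gamma}}\right]^{\frac1{1-\rho}},\qquad V=V_1.$$
If the whole path were known, its value would be the {\it realised lifetime utility}
$$Y=\Big[(1-\beta)\sum_{n\ge1}\beta^{n-1}u_n^{1-\rho}\Big]^{\frac1{1-\rho}}.$$
For $\gamma=\rho$ the distribution of $Y$ determines $V$. Otherwise the dates at which information arrives also matter, as in the theory of \cite{kp}. If $\gamma>\rho$, then $V$ does not exceed the utility $V^e$ that the agent would have if the whole path were announced in the second period. The number $1-V/V^e$ is the {\it timing premium}.

\cite{efs} computed this premium in calibrated models. In the long-run risk model of \cite{by} they found values of up to about $30\%$ of lifetime consumption. Local approximations of the Arrow-Pratt type were later derived by \cite{stanca} and \cite{ai}. These results concern either a specified process or a small risk. They do not say how large the premium can be for given preferences, or which process makes it largest.

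A parallel question arises in Markov decision processes ($MDPs$). The recursive criterion leads to a Bellman equation and to stationary optimal policies, see \cite{rs} and \cite{jn,jn2}. Alternatively, one can apply the certainty equivalent just once, to $Y$, as in \cite{km} and \cite{br}. Optimal policies are then in general non-stationary, see also \cite{bps}. Nested and non-nested criteria were compared by \cite{ips} for coherent risk measures on a given scenario tree. For the exponential utility, \cite{hau} estimate approximation errors by Hoeffding's lemma, and \cite{jon} give a worst-case estimate of the difference between the two criteria. We are not aware of a sharp bound for the Epstein-Zin preferences, even in the exponential case $\rho=1$.

Our starting point is the paper of \cite{jn}. They observed that, when $(1-\gamma)/(1-\rho)>0$, a power transformation expresses the aggregator through a norm. Minkowski's inequality, applied to the difference of two value functions, then gives a contraction. We apply the same inequality to a decomposition of the utility stream itself. Assume that $u_n\in[m,M]$. The values of $Y$ compatible with the utilities received so far form an interval. A high utility removes points from its lower end, and a low utility removes points from its upper end. Thus the stream can be indexed by the removed levels instead of by time. After this change of index it depends on $Y$ only.

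In this way we prove, for all $\gamma,\rho>0$, that $V$ lies between two functionals of the distribution of $Y$. One is the familiar expected utility. The other is a rank-dependent utility in the sense of \cite{quig}. A Markov chain switching between $m$ and $M$ attains the second functional for any prescribed distribution, up to an error of order $1-\beta$ in that distribution. Optimising over distributions gives the supremum of the premium in closed form. In particular, for $\gamma>\rho$ and utilities in $[m,M]$,
$$1-\frac V{V^e}\le\frac{\gamma-\rho}{24}\,\log^2\frac Mm ,$$
and the constant $1/24$ cannot be lowered. These results include the case $\rho<1<\gamma$, which is the usual one in asset pricing.

Section \ref{model} contains the model and the statements, together with two extensions to unbounded utilities. The main theorems are proved in Section \ref{proofs}. Section \ref{rem} discusses the size of the constant and gives numerical examples, and Section \ref{concl} concludes.

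\section{The model and main results}\label{model}

\subsection{Preliminaries}

Throughout, $\gamma,\rho>0$, $\beta\in(0,1)$ and $0<m<M$. We put
$$\alpha:=1-\gamma,\qquad p:=1-\rho,\qquad \lambda:=\log(M/m).$$
Let $\phi_k(y):=(y^k-1)/k$ for $k\ne0$ and $\phi_0(y):=\log y$. For a random variable $X$ with values in a compact subset of $(0,\infty)$, the {\it power mean} of order $k$ is $\PM_k(X):=\phi_k^{-1}(\E\phi_k(X))$. It is monotone and positively homogeneous in $X$. It is strictly increasing in $k$ unless $X$ is constant, see \cite{hlp}.

Risk is averaged with order $\alpha$ and time with order $p$. We write $\M:=\PM_\alpha$ and
$$W_b(x,y):=\phi_p^{-1}\big((1-b)\phi_p(x)+b\phi_p(y)\big),\qquad
\av{h}_C:=\phi_p^{-1}\Big(\frac1{|C|}\int_C\phi_p(h(t))\,dt\Big),$$
where $|C|>0$ is the Lebesgue measure of $C\subset[0,1]$. If $I'\subset I$ and $|I'|=b|I|$ with $b\in(0,1)$, then
\begin{equation}\label{split}
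\av{h}_I=W_b\big(\av{h}_{I\setminus I'},\av{h}_{I'}\big).
\end{equation}
The increasing bijection
$$\chi_k:[m,M]\to[0,1],\qquad \chi_k(y):=\frac{\phi_k(y)-\phi_k(m)}{\phi_k(M)-\phi_k(m)},$$
is affine in $\phi_k$, so it generates the same means. Note that $\chi_\alpha^{-1}(x)$ is the certainty equivalent of the lottery that pays $M$ with probability $x$ and $m$ otherwise.

Let $\zeta$ be a random variable such that $\log\zeta$ is uniform on $[\log m,\log M]$. Our main constant is
\begin{equation}\label{K}
K:=\frac{\PM_\alpha(\zeta)}{\PM_p(\zeta)}
=\exp\Big(\frac{\sigma(\alpha\lambda)}\alpha-\frac{\sigma(p\lambda)}p\Big),
\qquad \sigma(x):=\log\frac{\sinh(x/2)}{x/2},
\end{equation}
where $\sigma(k\lambda)/k$ is read as $0$ for $k=0$. Thus $K<1$ if $\gamma>\rho$, and $K>1$ if $\gamma<\rho$.

\subsection{Utility streams and the timing premium}

A {\it stream} is a sequence $(u_n)_{n\ge1}$ of $[m,M]$-valued random variables adapted to a filtration $(\F_n)$ with $\F_1$ trivial. By $\E_n$ and $\M_n$ we denote the versions of $\E$ and $\M$ conditional on $\F_n$. The {\it recursive utility} of the stream is $V:=V_1$, where $(V_n)$ is the adapted $[m,M]$-valued solution to
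\begin{equation}\label{rec}
V_n=W_\beta\big(u_n,\M_n(V_{n+1})\big),\qquad n\ge1.
\end{equation}
This solution exists and is unique, see Lemma \ref{l2}. The realised utility from period $n$ onwards is
$$Y_n:=\phi_p^{-1}\Big((1-\beta)\sum_{k\ge n}\beta^{k-n}\phi_p(u_k)\Big),\qquad Y:=Y_1.$$

\begin{defn}{\rm
The {\it utility under early resolution} is $V^e:=W_\beta(u_1,\M(Y_2))$, and the {\it timing premium} is $1-V/V^e$. The {\it non-recursive utility} is $J:=\M(Y)$.}
\end{defn}

The number $V^e$ is the recursive utility of the same sequence when it is revealed completely in period 2. The premium is the one used by \cite{efs}.

Streams arise from an $MDP$ with the following data:
\begin{itemize}
\item[(i)] Borel spaces $S$ and $A$ of states and actions, and a Borel set $\mathbb K\subset S\times A$ with non-empty sections $A(s)$;
\item[(ii)] a transition probability $q$ from $\mathbb K$ to $S$;
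\item[(iii)] a Borel function $u:\mathbb K\to[m,M]$.
\end{itemize}
A policy $\pi$ selects each action as a Borel function of the history. Together with an initial state $s$ it defines the stream $u_n=u(s_n,a_n)$. Its recursive and non-recursive utilities are denoted by $U(\pi)(s)$ and $J(\pi)(s)$. The Bellman equation reads
\begin{equation}\label{bell}
v(s)=\max_{a\in A(s)}W_\beta\Big(u(s,a),\ \phi_\alpha^{-1}\Big(\int_S\phi_\alpha(v(s'))\,q(ds'|s,a)\Big)\Big).
\end{equation}
If there is only one action, we say that the stream is generated by a Markov chain.

\subsection{Main results for bounded utilities}

For a probability measure $\mu$ on $[m,M]$ define
$$\EU(\mu):=\chi_\alpha^{-1}\Big(\int\chi_\alpha\,d\mu\Big),\qquad
\RD(\mu):=\chi_p^{-1}\Big(\int_m^M g\big(\mu((y,M])\big)\,d\chi_p(y)\Big),$$
where $g:=\chi_p\circ\chi_\alpha^{-1}$. The first number is the certainty equivalent under expected utility with risk aversion $\gamma$. The second is the certainty equivalent under rank-dependent utility with curvature $\rho$ and probability weighting function $g$. For $\alpha p\neq0$,
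$$g(x)=\frac{\big(xM^\alpha+(1-x)m^\alpha\big)^{p/\alpha}-m^p}{M^p-m^p}.$$
Two distributions on $[m,M]$ are called {\it $\epsilon$-close} if they are the laws of random variables $X,X'$ with $|\chi_p(X)-\chi_p(X')|\le\epsilon$ almost surely.

\begin{them}\label{t1}
$(a)$ Consider any stream, and let $\mu$ be the law of $Y$. If $\gamma\ge\rho$, then
\begin{equation}\label{chain}
\RD(\mu)\le V\le V^e\le J=\EU(\mu).
\end{equation}
If $\gamma\le\rho$, then all the inequalities are reversed.\\
$(b)$ Let $\mu$ be any probability measure on $[m,M]$, and let $v$ belong to the closed interval with endpoints $\RD(\mu)$ and $\EU(\mu)$. There is a stream generated by a Markov chain such that $V=v$ and the law of $Y$ is $2(1-\beta)$-close to $\mu$. If $v=\RD(\mu)$, the chain can be taken countable, with $u_n\in\{m,M\}$ for $n\ge2$.
\end{them}

The inequalities $V\le V^e\le J$ express the classical preference for early resolution. The new assertions are the rank-dependent bound and its attainability. They lead to the answer to our question. Put $\ell:=(e^{|p|\lambda}-1)/|p|$, with $\ell:=\lambda$ for $p=0$.

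\begin{them}\label{t2}
$(a)$ For every stream, the ratios $V/V^e$ and $V/J$ lie between $1$ and $K$.\\
$(b)$ For every $\beta$ there is a stream generated by a countable Markov chain for which the logarithms of both ratios differ from $\log K$ by at most $2\ell(1-\beta)$. Hence, for $\gamma>\rho$, the supremum of the timing premium over all streams and all discount factors equals $1-K$.\\
$(c)$ We have $|\log K|\le|\gamma-\rho|\lambda^2/24$. For $\gamma\ne\rho$, the ratio of the two sides tends to $1$ as $\lambda\to0$.
\end{them}

With unit elasticity of substitution, the problem can be solved at each discount factor.

\begin{them}\label{t3}
Let $\rho=1\ne\gamma$, and define $K_\beta$ by
$$\log K_\beta:=\frac\beta\alpha\Big[\sigma(\alpha\lambda)-(1-\beta)\sum_{n\ge0}\beta^n\,\sigma\big(\alpha\lambda(1-\beta)\beta^n\big)\Big].$$
For every stream, $V/V^e$ lies between $1$ and $K_\beta$. The value $K_\beta$ is attained by a stream generated by a countable Markov chain.
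\end{them}

Next we return to control. Let $J^*(s):=\sup_\pi J(\pi)(s)$, the supremum being over all history-dependent policies.

\begin{them}\label{t4}
Assume that (\ref{bell}) has a Borel solution $v_*:S\to[m,M]$ with a Borel maximiser $f_*$. Then the following hold for every $s\in S$.\\
$(a)$ The ratio $v_*(s)/J^*(s)$ lies between $1$ and $K$.\\
$(b)$ The stationary policy $f_*$ satisfies $J(f_*)(s)\ge\min\{K,1/K\}\,J^*(s)$.\\
$(c)$ No larger constant depending only on $\gamma,\rho,m,M$ can be used in $(b)$.
\end{them}

\begin{rk}{\rm
For $\gamma,\rho\ne1$ the pair $(v_*,f_*)$ exists under the usual compactness and continuity conditions, see Theorems 1--4 in \cite{jn} and Theorem 8 in \cite{jn2}.}
\end{rk}

\subsection{Extensions to unbounded utilities}

In growth models it is more natural to bound the growth rates. Let $u_0=1$ and $u_n=G_1\cdots G_n$, where $(G_n)$ is adapted and takes values in $[G_-,G_+]$. Assume that
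\begin{equation}\label{gr}
0<G_-<G_+\qquad\mbox{and}\qquad\beta\max\{G_-^p,G_+^p\}<1.
\end{equation}
The utility of the deterministic sequence $(G,G^2,\ldots)$ is
$$\Lambda(G):=G\Big(\frac{1-\beta}{1-\beta G^p}\Big)^{1/p}\ \ (p\ne0),\qquad \Lambda(G):=G^{1/(1-\beta)}\ \ (p=0).$$
This function is continuous and strictly increasing on $[G_-,G_+]$.

\begin{them}\label{t5}
Assume (\ref{gr}), and put $m:=\Lambda(G_-)$ and $M:=\Lambda(G_+)$. Then (\ref{rec}) has exactly one adapted solution with $V_n/u_{n-1}\in[m,M]$ for all $n$. For this class of sequences Theorems \ref{t1}--\ref{t3} remain true with two changes. The Markov chains generate $(G_n)$, with $G_-,G_+$ as the two extreme values. In the error terms, $1-\beta$ is replaced by $1-\beta\min\{G_-^p,G_+^p\}$.
\end{them}

\noindent{\bf Proof}\ \ A direct calculation gives $G\,W_\beta(1,y)=W_{\beta G^p}(\Lambda(G),y)$. Put $\hat u_n:=\Lambda(G_n)$ and $b(x):=\beta(\Lambda^{-1}(x))^p$. By homogeneity, (\ref{rec}) is equivalent to
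$$\hat V_n=W_{b(\hat u_n)}\big(\hat u_n,\M_n(\hat V_{n+1})\big),\qquad \hat V_n:=V_n/u_{n-1}.$$
Likewise, $\hat Y_n:=Y_n/u_{n-1}$ lies in $[m,M]$ and satisfies $\hat Y_n=W_{b(\hat u_n)}(\hat u_n,\hat Y_{n+1})$. Therefore $V$, $V^e$ and $Y$ coincide with the corresponding quantities for the stream $(\hat u_n)$ with discount factors $b(\hat u_n)$. Every stream is of this form. In Section \ref{proofs}, Lemma \ref{l2} and Theorems \ref{t1} and \ref{t2} are proved for such discount factors. In Theorem \ref{t3} we have $p=0$, so $b\equiv\beta$. $\Box$

\medskip
Now let $p\ne0$ and $\theta:=\alpha/p>0$, as in \cite{jn}. In this case a rank-dependent bound holds with no restriction on the size of the utilities. Let $(u_n)$ be adapted and non-negative (positive if $p<0$). Put $r_n:=(1-\beta)u_n^p$ and $\|X\|_n:=(\E_nX^\theta)^{1/\theta}$. As in that paper, the utility is defined through finite horizons. Namely, $V^p:=\lim_Nw_1^N$, where
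$$w^N_{N+1}=0,\qquad w_n^N=r_n+\beta\|w^N_{n+1}\|_n .$$

\begin{them}\label{t6}
Let $\theta>0$ and $R:=\sum_{n\ge1}\beta^{n-1}r_n$. Then $V^p$ lies between
$$\big(\E R^\theta\big)^{1/\theta}\qquad\mbox{and}\qquad\int_0^\infty\Prob(R>t)^{1/\theta}\,dt,$$
where infinite values are allowed.
\end{them}

\noindent{\bf Proof}\ \ Fix $N$. Put $R_n:=\sum_{k=n}^N\beta^{k-n}r_k$ and $h_n:=\int_0^\infty\Prob(R_n>t|\F_n)^{1/\theta}dt$. Since $R_n=r_n+\beta R_{n+1}$ and $r_n$ is $\F_n$-measurable,
$$h_n=r_n+\beta\int_0^\infty\big\|\Prob(R_{n+1}>t|\F_{n+1})^{1/\theta}\big\|_n\,dt.$$
For $\theta\ge1$, Minkowski's inequality gives $h_n\ge r_n+\beta\|h_{n+1}\|_n$ and
$$\|R_n\|_n\le r_n+\beta\big\|\,\|R_{n+1}\|_{n+1}\big\|_n.$$
Backward induction yields $\|R_1\|_1\le w_1^N\le h_1$. For $\theta\le1$ all the inequalities are reversed. It remains to let $N\to\infty$ and use monotone convergence. $\Box$

\begin{rk}{\rm
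The integral in Theorem \ref{t6} is the proportional hazards premium of \cite{wang}. It is known that the Epstein-Zin recursion raises survival probabilities to the power $1/\theta$ when the date of death is the only risk, see \cite{cr}. Theorem \ref{t6} shows that the same weighting gives a bound for every adapted sequence.}
\end{rk}

\section{Proofs of Theorems \ref{t1}--\ref{t4}}\label{proofs}

Until the end of the proof of Theorem \ref{t2}, the discount factor in period $n$ is $\beta_n:=b(u_n)$, where $b:[m,M]\to(0,1)$ is continuous. Thus $\beta_n$ replaces $\beta$ in (\ref{rec}), $\beta_1$ replaces it in $V^e$, and
$$\chi_p(Y_n)=\sum_{k\ge n}\beta_n\cdots\beta_{k-1}(1-\beta_k)\chi_p(u_k),\qquad Y_n=W_{\beta_n}(u_n,Y_{n+1}).$$
We put $\epsilon:=1-\min b$. For a constant discount factor, $\epsilon=1-\beta$.

The first two lemmas are not new. Lemma \ref{l1} is Minkowski's inequality for mixed means, see \cite{hlp}. Lemma \ref{l2} is the Thompson metric argument of \cite{mm}. We include short proofs that cover all values of the parameters.

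\begin{lema}\label{l1}
Let $X(t)$, $t\in[0,1]$, be a jointly measurable process with values in a compact subset of $(0,\infty)$. Let $I\subset[0,1]$ be a non-degenerate interval with $\F_n$-measurable endpoints. If $\alpha\le p$, then
$$\av{\M_n(X(\cdot))}_I\le\M_n(\av{X}_I).$$
In particular, $W_{\beta_n}(\M_n(X'),\M_n(X''))\le\M_n(W_{\beta_n}(X',X''))$ for random variables $X',X''$ with values in such a set. If $\alpha\ge p$, both inequalities are reversed.
\end{lema}

\noindent{\bf Proof}\ \ Put $H:=\av{X}_I$, $h:=\M_n(H)$ and $w:=(H/h)^\alpha$. Then $\E_nw=1$. Under the conditional density $w$, the mean of order $\alpha$ of $X(t)/H$ equals $\M_n(X(t))/h$. Since power means increase with their order, for $\alpha\le p$ we get
$$\phi_p\big(\M_n(X(t))/h\big)\le\E_n\big[w\,\phi_p(X(t)/H)\big].$$
Average over $t\in I$. By Fubini's theorem the right-hand side becomes $\E_n[w\,\phi_p(1)]=0$, which proves the first inequality. The case $\alpha\ge p$ is symmetric. For the second inequality take $I=[0,1]$, with $X(t)=X'$ for $t<1-\beta_n$ and $X(t)=X''$ otherwise. $\Box$

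\begin{lema}\label{l2}
For an adapted $[m,M]$-valued sequence $X=(X_n)$ define $(TX)_n:=W_{\beta_n}(u_n,\M_n(X_{n+1}))$. The operator $T$ has a unique fixed point $(V_n)$. If $X\le TX$, then $X_n\le V_n$ for all $n$. If $X\ge TX$, then $X_n\ge V_n$ for all $n$.
\end{lema}

\noindent{\bf Proof}\ \ These sequences form a complete space under the metric $\sup_n\|\log X_n-\log X'_n\|_\infty$, and $T$ maps this space into itself. Being monotone and homogeneous, $\M_n$ does not increase the distance. For $x,y\in[m,M]$,
$$0\le\frac{\partial\log W_{\beta_n}(x,y)}{\partial\log y}=\frac{\beta_ny^p}{(1-\beta_n)x^p+\beta_ny^p}\le1-(1-\max b)e^{-|p|\lambda}<1.$$
Hence $T$ is a contraction. It is also monotone, and the comparisons follow by iteration. $\Box$

\medskip
The next lemma is the change of index described in the Introduction.

\begin{lema}\label{l3}
Given a stream, put $Z:=\chi_p(Y)$. Let $\xi(t):=M$ for $t<Z$ and $\xi(t):=m$ for $t\ge Z$. There are closed intervals $[0,1]=I_1\supset I_2\supset\cdots$ with intersection $\{Z\}$ such that $I_{n+1}$ has $\F_n$-measurable endpoints and
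$$|I_{n+1}|=\beta_n|I_n|,\qquad \av{\xi}_{C_n}=u_n,\quad\mbox{where}\quad C_n:=I_n\setminus I_{n+1}.$$
\end{lema}

\noindent{\bf Proof}\ \ To obtain $I_{n+1}$, remove the fraction $(1-\beta_n)\chi_p(u_n)$ of $I_n$ from its left end, and the fraction $(1-\beta_n)(1-\chi_p(u_n))$ from its right end. Then $|I_n|=\beta_1\cdots\beta_{n-1}\to0$. The total length removed on the left is $\sum_n|I_n|(1-\beta_n)\chi_p(u_n)=Z$, so the intervals shrink to $Z$. Consequently, $\xi=M$ on the left part of $C_n$ and $\xi=m$ on its right part. The average of $\chi_p(\xi)$ over $C_n$ is therefore $\chi_p(u_n)$. $\Box$

\medskip
For a probability measure $\mu$ on $[m,M]$ and $t\in\mathbb R$ we write
$$\bar F_\mu(t):=\mu\{y:\chi_p(y)>t\},\qquad c_\mu(t):=\chi_\alpha^{-1}(\bar F_\mu(t)).$$
The function $c_\mu$ is non-increasing and takes values in $[m,M]$. The substitution $t=\chi_p(y)$ shows that
\begin{equation}\label{Rc}
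\RD(\mu)=\av{c_\mu}_{[0,1]}.
\end{equation}

\noindent{\bf Proof of Theorem \ref{t1}$(a)$}\ \ Let $\gamma\ge\rho$, that is, $\alpha\le p$. Using a regular conditional distribution of $Z$, define
$$c_n(t):=\M_n(\xi(t))=\chi_\alpha^{-1}\big(\Prob(Z>t|\F_n)\big),\qquad X_n:=\av{c_n}_{I_n}.$$
By (\ref{Rc}), $X_1=\RD(\mu)$. Given $\F_n$, the distribution of $Z$ is carried by $I_{n+1}$. Hence $c_n=\xi$ on $C_n$, and $\av{c_n}_{C_n}=u_n$. Moreover, $c_n(t)=\M_n(c_{n+1}(t))$ by the tower property. From (\ref{split}) and Lemma \ref{l1} with $I=I_{n+1}$ we obtain
$$X_n=W_{\beta_n}\big(u_n,\av{c_n}_{I_{n+1}}\big)\le W_{\beta_n}\big(u_n,\M_n(X_{n+1})\big).$$
By Lemma \ref{l2}, $\RD(\mu)\le V$.

Next put $X_n':=\M_n(Y_n)$. Lemma \ref{l1} and the tower property give
$$X'_n\ge W_{\beta_n}\big(u_n,\M_n(Y_{n+1})\big)=(TX')_n.$$
For $n=1$ this says that $J\ge V^e$. By Lemma \ref{l2}, $V_2\le X_2'$, and so $V\le(TX')_1=V^e$. If $\gamma\le\rho$, every inequality above is reversed. $\Box$

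\medskip
Equality holds in Lemma \ref{l1} when the process is a random multiple of a fixed function. This suggests the following construction.

\begin{lema}\label{l4}
For every probability measure $\mu$ on $[m,M]$ there is a countable Markov chain with $u_n\in\{m,M\}$ for $n\ge2$ such that $\M(V_2)=\RD(\mu)$ and
\begin{equation}\label{tails}
\bar F_\mu(t+\epsilon)\le\Prob(\chi_p(Y_2)>t)\le\bar F_\mu(t-\epsilon)\qquad\mbox{for all } t\in\mathbb R.
\end{equation}
\end{lema}

\noindent{\bf Proof}\ \ {\it Construction.} Write $c:=c_\mu$. In each period $n\ge2$ a sign $+$ or $-$ is drawn, and the state is the word of signs drawn so far. Start with $I_2:=[0,1]$ and $D_1:=1$. Given $I_n$ and $D_{n-1}$, let $C_n^+$ be the left part of $I_n$ of relative length $1-b(M)$. Let $C_n^-$ be its right part of relative length $1-b(m)$. Both are half-open, so that their complements in $I_n$ are closed. Put
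$$D_n^+:=\frac M{\av{c}_{C_n^+}}\ge1,\qquad D_n^-:=\frac m{\av{c}_{C_n^-}}\le1.$$
According to the sign drawn, $(u_n,C_n,D_n)$ equals $(M,C_n^+,D_n^+)$ or $(m,C_n^-,D_n^-)$. Finally, $I_{n+1}:=I_n\setminus C_n$.

We claim that $D_n^-\le D_{n-1}\le D_n^+$. This is clear for $n=2$. If the previous sign was $+$, then $C_n^+$ lies to the right of $C_{n-1}$. Since $c$ is non-increasing, $D_n^+\ge D_{n-1}\ge1\ge D_n^-$. If it was $-$, then $C_n^-$ lies to the left of $C_{n-1}$, and $D_n^-\le D_{n-1}\le1\le D_n^+$. By the claim, we can choose the probability of the sign $+$ so that
\begin{equation}\label{mart}
\M_{n-1}(D_n)=D_{n-1}.
\end{equation}

{\it The utility.} Put $X_n:=D_n\av{c}_{I_n}$. After the sign $+$ we have $D_n\ge1$ and $\av{c}_{I_n}\le\av{c}_{C_n}$, so $X_n\in[m,M]$. The same conclusion holds after the sign $-$ by symmetry. Since $u_n=D_n\av{c}_{C_n}$, formulas (\ref{mart}) and (\ref{split}) give
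$$W_{\beta_n}\big(u_n,\M_n(X_{n+1})\big)=D_nW_{\beta_n}\big(\av{c}_{C_n},\av{c}_{I_{n+1}}\big)=X_n.$$
By the uniqueness in Lemma \ref{l2}, applied from period 2 onwards, $V_n=X_n$ for $n\ge2$. Hence $\M(V_2)=\av{c}_{[0,1]}=\RD(\mu)$.

{\it The distribution.} The intervals $I_n$ are those of Lemma \ref{l3} for the sequence $(u_n)_{n\ge2}$. They shrink to $Z_2:=\chi_p(Y_2)$. Take $t\in(0,1)$ which is not an atom of $Z_2$. Almost surely there is exactly one period $\tau$ with $t\in C_\tau$, and $\tau$ is a stopping time. We have $u_\tau=M$ if $Z_2>t$, and $u_\tau=m$ otherwise. By (\ref{mart}), $(\phi_\alpha(D_n))$ is a bounded martingale, so $\M(D_\tau)=1$. Since $u_\tau=D_\tau\av{c}_{C_\tau}$ and $|C_\tau|\le\epsilon$,
$$c(t+\epsilon)D_\tau\le u_\tau\le c(t-\epsilon)D_\tau.$$
Applying $\M$ and then $\chi_\alpha$, we get (\ref{tails}) at the point $t$. By right-continuity, (\ref{tails}) holds on $[0,1)$. For the remaining $t$ it is trivial. $\Box$

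\medskip
\noindent{\bf Proof of Theorem \ref{t1}$(b)$}\ \ Choose $\eta\in[0,1]$ such that
$$\phi_\alpha(v)=\eta\,\phi_\alpha(\RD(\mu))+(1-\eta)\,\phi_\alpha(\EU(\mu)),$$
with $\eta=1$ if $v=\RD(\mu)$. Put $u_1:=v$. A coin is tossed and shown in period 2. With probability $\eta$ the stream follows the chain of Lemma \ref{l4}. Otherwise a number $y$ is drawn from $\mu$, and $u_n=y$ for all $n\ge2$, so that $V_2=Y_2=y$. Then $\M(V_2)=v$, and hence $V=v$.

The inequalities (\ref{tails}) are preserved under mixing with $\mu$. By the quantile coupling, they imply that the law of $Y_2$ is $\epsilon$-close to $\mu$. Finally, $|\chi_p(Y)-\chi_p(Y_2)|\le1-\beta_1\le\epsilon$. $\Box$

\medskip
The optimisation over distributions rests on an identity.

\begin{lema}\label{l5}
Let $H(y):=\chi_\alpha^{-1}(\mu((y,M]))$. Then
\begin{equation}\label{id}
\frac{\RD(\mu)}{\EU(\mu)}=K\,\frac{\PM_p(\zeta H(\zeta))}{\PM_\alpha(\zeta H(\zeta))}.
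\end{equation}
If $\gamma\ne\rho$, the left-hand side equals $K$ for exactly one measure $\mu_*$. Its density on $[m,M]$ is proportional to $y^{\gamma-2}$.
\end{lema}

\noindent{\bf Proof}\ \ The probability measure $d\chi_k$ has density $y^k/\E\zeta^k$ with respect to the law of $\zeta$. Therefore, for every real $k$, including $k=0$,
$$\chi_k^{-1}\Big(\int_m^M\chi_k(H(y))\,d\chi_k(y)\Big)=\frac{\PM_k(\zeta H(\zeta))}{\PM_k(\zeta)}.$$
For $k=p$ the left-hand side is $\RD(\mu)$. For $k=\alpha$ it is $\EU(\mu)$, because $\int_m^M\mu((y,M])\,d\chi_\alpha(y)=\int\chi_\alpha\,d\mu$. This proves (\ref{id}).

If $\alpha\ne p$, the last ratio in (\ref{id}) equals $1$ if and only if $yH(y)$ is constant almost everywhere. Since $m\le H\le M$, letting $y\downarrow m$ and $y\uparrow M$ shows that the constant can only be $mM$. Thus the condition is $\mu((y,M])=\chi_\alpha(mM/y)$ for $y\in[m,M]$. This formula defines a probability measure, and differentiation gives its density. $\Box$

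\medskip
\noindent{\bf Proof of Theorem \ref{t2}}\ \ For $\gamma=\rho$ all the ratios equal $1$ by Theorem \ref{t1}$(a)$. Let $\gamma\ne\rho$.

$(a)$ By (\ref{id}), $\RD(\mu)\ge K\EU(\mu)$ if $\alpha<p$, and $\RD(\mu)\le K\EU(\mu)$ if $\alpha>p$. Now apply Theorem \ref{t1}$(a)$.

$(b)$ Take the chain of Lemma \ref{l4} for $\mu_*$, with $u_1:=\RD(\mu_*)$. Then $V=\RD(\mu_*)=K\EU(\mu_*)$. Differentiation shows that $\log\chi_p^{-1}$ is Lipschitz on $[0,1]$ with constant $\ell$. The laws of $Y_2$ and $Y$ are, respectively, $\epsilon$-close and $2\epsilon$-close to $\mu_*$. Since $\M$ is monotone and homogeneous,
$$|\log\M(Y_2)-\log\EU(\mu_*)|\le\ell\epsilon,\qquad|\log J-\log\EU(\mu_*)|\le2\ell\epsilon.$$
Moreover, $|\chi_p(V^e)-\chi_p(\M(Y_2))|\le\epsilon$. Hence also $|\log V^e-\log\EU(\mu_*)|\le2\ell\epsilon$.

$(c)$ The function $h(k):=\sigma(k\lambda)/k=\log(\PM_k(\zeta)/\sqrt{mM})$ is increasing. By the product formula for the hyperbolic sine,
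$$h(k)=\sum_{j\ge1}\frac{\log(1+k^2a_j^2)}k,\qquad a_j:=\frac\lambda{2\pi j}.$$
With $x=k^2a_j^2$, the derivative of the $j$-th term is
$$a_j^2\Big(\frac2{1+x}-\frac{\log(1+x)}x\Big)\le\frac{a_j^2}{1+x}\le a_j^2.$$
Since $\sum_ja_j^2=\lambda^2/24$ and $\log K=h(\alpha)-h(p)$, the bound follows. The last assertion follows from $\sigma(x)=x^2/24+O(x^4)$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{t3}}\ \ Now $b\equiv\beta$ and $p=0$, so $\av{\cdot}$ is the geometric mean and $W_\beta(x,y)=x^{1-\beta}y^\beta$. Hence
$$\log(V/V^e)=\frac\beta\alpha\,\Delta,\qquad\Delta:=\log\E V_2^\alpha-\log\E Y_2^\alpha.$$
By Theorem \ref{t1}$(a)$, $\Delta\ge0$. For $n\ge2$ put $\delta_n:=(1-\beta)\beta^{n-2}$ and $\sigma_n:=\sigma(\alpha\lambda\delta_n)$. We have to show that
\begin{equation}\label{Delta}
\Delta\le\sigma(\alpha\lambda)-\sum_{n\ge2}\delta_n\sigma_n,
\end{equation}
and that equality can occur.

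Apply Lemma \ref{l3} to $(u_n)_{n\ge2}$, so that $I_2=[0,1]$, $|C_n|=\delta_n$, and $\xi$ jumps at $Z_2=\chi_0(Y_2)$. Let $y(t):=me^{\lambda t}$, and define
$$Q_n:=\av{y\xi}_{C_n}^\alpha=\big(u_n\av{y}_{C_n}\big)^\alpha,\qquad
B_n:=\big(V_n\av{y}_{I_n}\big)^\alpha,\qquad
X_n:=\frac1{\delta_n}\int_{C_n}(y\xi)^\alpha dt.$$
Since $I_{n+1}$ is $\F_n$-measurable, (\ref{rec}) and (\ref{split}) give
\begin{equation}\label{B}
B_n=Q_n^{1-\beta}(\E_nB_{n+1})^\beta.
\end{equation}
By H\"older's inequality, $\E B_n\le(\E Q_n)^{1-\beta}(\E B_{n+1})^\beta$. The variables $\log B_n$ are uniformly bounded, so iteration yields
\begin{equation}\label{B2}
\log\E B_2\le\sum_{n\ge2}\delta_n\log\E Q_n.
\end{equation}

We have $y(t)\xi(t)=m^2e^{\lambda\psi(t)}$, where $\psi(t):=t+{\bf 1}_{\{t<Z_2\}}$. Up to endpoints, $\psi$ is a measure-preserving bijection of $[0,1]$ onto $[Z_2,Z_2+1]$. Consequently,
\begin{equation}\label{sumX}
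\sum_{n\ge2}\delta_nX_n=m^{2\alpha}\int_{Z_2}^{Z_2+1}e^{\alpha\lambda z}dz=Y_2^\alpha(mM)^{\alpha/2}e^{\sigma(\alpha\lambda)}.
\end{equation}
The set $\psi(C_n)$ is a union of at most two intervals of total length $\delta_n$. The uniform distribution on it is thus the law of $z+N(z)$, where $z$ is uniform on $[0,\delta_n]$ and $N$ is a non-decreasing step function. Denote the average over $z$ by a bar. Chebyshev's inequality for similarly ordered functions and Jensen's inequality give
$$\overline{e^{\alpha\lambda(z+N)}}\ \ge\ \overline{e^{\alpha\lambda z}}\cdot\overline{e^{\alpha\lambda N}}\ \ge\ e^{\sigma_n}e^{\alpha\lambda(\bar z+\bar N)}.$$
This means that $X_n\ge e^{\sigma_n}Q_n$. Equality holds when $u_n\in\{m,M\}$, because $N$ is then constant. From (\ref{B2}) and the concavity of the logarithm,
\begin{equation}\label{last}
\log\E B_2\le\log\E\sum_{n\ge2}\delta_nX_n-\sum_{n\ge2}\delta_n\sigma_n.
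\end{equation}
In view of (\ref{sumX}) and $B_2=V_2^\alpha(mM)^{\alpha/2}$, this is (\ref{Delta}).

To obtain equality, repeat the construction of Lemma \ref{l4} with $c=mM/y$, but define $D_n^\pm$ using the means of order $-\alpha$ of $c$ over $C_n^\pm$. The argument leading to (\ref{mart}) applies to means of any order. Now $X_n=(mMD_n)^\alpha$, so $(X_n)$ is a martingale, and $Q_n=e^{-\sigma_n}X_n$. Hence the sequence
$$X_n\exp\Big(-(1-\beta)\sum_{k\ge n}\beta^{k-n}\sigma_k\Big),\qquad n\ge2,$$
solves (\ref{B}). The right-hand side of (\ref{B}) is a $\beta$-contraction in the metric of Lemma \ref{l2}, so this sequence is $(B_n)$. Since $\E X_n$ does not depend on $n$, equality holds in (\ref{last}). $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{t4}}\ \ Under any policy, the sequence $X_n=v_*(s_n)$ satisfies $X\ge TX$, with equality under $f_*$. By Lemma \ref{l2}, $U(\pi)\le v_*=U(f_*)$. Put $k_1:=\min\{1,K\}$ and $k_2:=\max\{1,K\}$. Theorem \ref{t2}$(a)$ gives
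$$k_1J(\pi)\le U(\pi)\le k_2J(\pi)\qquad\mbox{for every }\pi.$$
Taking suprema, we get $(a)$. Further, $k_2J(f_*)\ge v_*\ge k_1J^*$, which is $(b)$.

Assertion $(c)$ is trivial for $\gamma=\rho$. Otherwise take the stream from Theorem \ref{t2}$(b)$, with utilities $V$ and $J$. These differ when $\beta$ is close to $1$. Consider the $MDP$ in which the only decision is an initial choice between this stream and a constant stream $x$, where $x$ lies strictly between $V$ and $J$. If $V<x<J$, then $f_*$ selects the constant stream, and $J(f_*)/J^*=x/J$ at the initial state. If $J<x<V$, then it selects the random stream, and $J(f_*)/J^*=J/x$. Letting $x\to V$ and then $\beta\to1$, we obtain the limit $\min\{K,1/K\}$ in both cases. $\Box$

\section{Remarks on the size of the bounds}\label{rem}

\subsection{Comparison with the estimate from Hoeffding's lemma}

Let $\rho=1<\gamma$, and regard $(1-\beta)\log u_n$ as the reward in period $n$. Then $\log V$ is the recursive risk-sensitive utility of \cite{hs}, and $\log J$ is the entropic certainty equivalent of the total discounted reward. This total ranges over an interval of length $\lambda$. Lemma \ref{l1}, Hoeffding's lemma and Jensen's inequality give
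$$\log V\ge(1-\beta)\sum_{n\ge1}\beta^{n-1}\log\M(u_n)\ge\E\log Y-\frac{|\alpha|\lambda^2}8\ge\log J-\frac{|\alpha|\lambda^2}8.$$
This estimate is vacuous when $|\alpha|\lambda\ge8$. By Theorem \ref{t2}, the best bound on $\log J-\log V$ in terms of $\alpha$ and $\lambda$ is
$$\frac1{|\alpha|}\log\frac{\sinh(\alpha\lambda/2)}{\alpha\lambda/2}\le\min\Big\{\frac{|\alpha|\lambda^2}{24},\ \frac\lambda2\Big\}.$$
By Theorem \ref{t4}, the left-hand side is also the worst-case loss from using the stationary policy $f_*$ under the discounted exponential criterion.

\subsection{Dependence on the parameters}

\begin{ex}{\rm
Take $\gamma=10$ and $1/\rho=1.5$, as in \cite{by}. Formula (\ref{K}) gives the following suprema of the timing premium.
\begin{center}
\begin{tabular}{c|cccc}
$M/m$&$1.5$&$2$&$3$&$4$\\ \hline
$1-K$&$5.7\%$&$13.9\%$&$26.8\%$&$35.6\%$
\end{tabular}
\end{center}
Thus no process that stays within a factor of three can produce a premium of $30\%$ for these preferences. The model studied by \cite{efs} has unbounded consumption, so there is no conflict with their figures. For $M/m=2$ and $\beta=0.998$ we have $2\ell(1-\beta)\approx0.0031$. The supremum at this discount factor therefore lies between $13.6\%$ and $13.9\%$.}
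\end{ex}

\begin{ex}{\rm
In Example 2 of \cite{jn}, $\rho=1.25$, $\gamma=1.5$, and $r=(1-\beta)u^{1-\rho}$ takes values in $[1,5]$. Here $M/m=625$ and $K=(4/(3\log5))^2\approx0.686$. The fixed point of their contraction is $w_*=v_*^{-1/4}$. Let $R=\sum_n\beta^{n-1}r(s_n,a_n)$. Since $K^{-1/4}<1.099$, Theorem \ref{t4}$(a)$ gives
$$\inf_\pi\big(\E^\pi_sR^2\big)^{1/2}\le w_*(s)\le1.099\,\inf_\pi\big(\E^\pi_sR^2\big)^{1/2}$$
for every transition probability.}
\end{ex}

\begin{rk}{\rm
The condition $\theta>0$, under which the method of \cite{jn} works, also separates two regimes of our bounds. Let $\gamma>\rho$ and $\lambda\to\infty$. Since $\sigma(x)=|x|/2-\log|x|+o(1)$ as $|x|\to\infty$,
$$K\sim\frac{(|p|\lambda)^{1/p}}{(|\alpha|\lambda)^{1/\alpha}}\quad\mbox{if }\theta>0,\qquad
K\sim\frac mM\cdot\frac{(|p|\lambda)^{1/p}}{(|\alpha|\lambda)^{1/\alpha}}\quad\mbox{if }\rho<1<\gamma.$$
In the first case $K$ decays only like a power of $\log(M/m)$. In the second it is, up to logarithms, as small as the trivial bound $m/M$.}
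\end{rk}

\section{Conclusions}\label{concl}

For per-period utilities in $[m,M]\subset(0,\infty)$, the Epstein-Zin utility lies between an expected utility and a rank-dependent utility of the realised lifetime utility. As $\beta\to1$, the whole interval between them is filled. Immediate resolution gives one endpoint, and a chain switching between $m$ and $M$ gives the other. For $\gamma\neq\rho$, the ratio of the endpoints is farthest from $1$ for the density proportional to $y^{\gamma-2}$. The resulting constant $K$ determines both the supremum of the timing premium and the worst-case loss from using the Bellman equation for the non-recursive criterion. At a fixed discount factor we have found the extreme premium exactly when $\rho=1$. For $\rho\ne1$ it is determined only up to an explicit error of order $1-\beta$, and its exact value remains open.

\end{document}
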